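# The minimax rate for the tail index direction in a scale–shape model with unknown distribution and unspecified scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a positive response $Z=\sigma(X)W$, where the conditional law of $W$ is unknown and depends on the covariates through a single index $\theta_0^TX$. The scale $\sigma$ is any measurable function such that $\log\sigma(X)$ is sub-Gaussian. The law of $W$ is Lipschitz in the index. On one ball where the covariate density is bounded below, it has a Hall-type tail whose exponent is a bi-Lipschitz function of the index. We prove that the minimax rate for $\theta_0$ is

$$n^{-1/2}\exp\left\{\Theta\left(\frac{\log n}{(\log\log n)^2}\right)\right\},$$

where $n$ is the full sample size, for every fixed dimension and every positive second-order exponent. The estimator uses no threshold, no Generalized Pareto approximation and no estimator of $\sigma$. In the same model, the polynomially slower Hall–Welsh lower bound applies to the tail index itself. It also applies to every estimator of $\theta_0$ that uses only the covariates and the exceedances over a fixed level.

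**Key words:** Blind deconvolution; Conditional tail index; Minimax rate; Peaks over threshold; Single-index model.

**Short title:** Tail index direction without a threshold

## 1 Introduction

A central aim of extreme value regression is to find the combination of covariates that governs the heaviness of a tail. Hambuckers, Heuchenne and Lopez (2016) let the conditional tail index depend on $X\in\mathbb R^d$ through $\theta_0^TX$. They seek a root-$n$ estimator of $\theta_0$ with two properties: the scale $\sigma(x)$ should be left unspecified, and the response should not have to follow a Generalized Pareto Distribution (GPD).

Their theorem meets each requirement at a price. Their Assumption 8 asks for an estimator of the $d$-variate function $\sigma$ that converges uniformly, faster than the fourth root of the number of exceedances. This brings back the curse of dimensionality. Their Assumption 15 asks for a threshold so high that the error of the GPD approximation is negligible, which may leave very few observations.

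Related work also relies on extreme observations; see Wang and Tsai (2009) for a parametric link, and Gardes (2018) and Gardes and Podgorny (2025) for dimension reduction. The closest rate result is due to Yoshida (2022, Theorem 4). He estimates $\theta_0$ by peaks over threshold (POT) at the rate $n^{-|\rho|/(2|\rho|+1)}$, where $\rho<0$ is the least favorable second-order parameter. This is the optimal rate of Hall and Welsh (1984) for a single tail index, and its exponent vanishes as $\rho\to0$.

We keep one structural feature of Generalized Pareto regression: after division by its scale, the response depends on $X$ only through the index. We drop the parametric form, and we assume no smoothness or continuity of the scale. The conditions, stated in Section 3, are a sub-Gaussian log-scale, mild moments, Lipschitz dependence on the index and, locally, a nondegenerate design and a Hall-type tail with a bi-Lipschitz exponent. We obtain three results.

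1. The direction can be estimated at the rate $n^{-1/2+o(1)}$ in the full sample size, for every fixed $d$ and however small $|\rho|>0$ is.
2. The loss relative to $n^{-1/2}$ is $\exp\{\Theta(\log n/(\log\log n)^2)\}$, with matching upper and lower bounds.
3. If the responses below a fixed level are censored, the Hall–Welsh lower bound returns, even when the censored fraction is arbitrarily small. POT methods are therefore polynomially suboptimal in this model.

On the logarithmic scale, the problem is a regression with an arbitrarily rough mean, in which we want the index driving the error distribution. With Gaussian errors, a rough mean is known to degrade the estimation of the variance (Wang et al., 2008). See Aronow and Lopatto (2026) for random designs, and Na and Kolar (2021) for index volatility models with an estimable mean. Here the Pareto tail creates a singularity in the Mellin transform, which the scale cannot imitate.

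Our procedure starts from the cross-relation of multichannel blind deconvolution (Xu et al., 1995). Continuation of transforms through polynomials of degree $\log n/\log\log n$ was used for deconvolution with unknown noise by Gassiat, Le Corff and Lehéricy (2022). We iterate the cross-relation over nested slabs, so that Lipschitz regularity suffices for a nearly parametric rate. The lower bounds use randomized nuisance functions, as in Wang et al. (2008), and tail perturbations in the manner of Hall and Welsh (1984).

Section 2 gives the model and the procedure, and Section 3 states the theorems. Section 4 comments on implementation. All proofs are in the Appendix.

## 2 Semiparametric scale–shape regression model

### 2.1 The model

We observe $n$ i.i.d. copies of $(X,Z)$, with $X$ in the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and

$$Z=\sigma(X)W,\qquad \mathbb P(W\le w\mid X=x)=F_{\theta_0^Tx}(w).\tag{2.1}$$

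The unit vector $\theta_0$, the law of $X$, the measurable function $\sigma>0$ and the distributions $(F_t)_{|t|\le1}$ on $(0,\infty)$ are all unknown. Since the sign of $\theta_0$ is not identified, we use the distance between lines

$$\Delta(\theta,\theta')=\{1-(\theta^T\theta')^2\}^{1/2}.$$

When $F_t$ is a GPD with unit scale, (2.1) is the model of Section 2.2 of Hambuckers et al. (2016). It is narrower than the model of their Section 2.5, where the slowly varying factor may depend freely on $x$. Theorem 3.4 shows that a restriction on the tail alone would not give our rate.

We write $T=\log Z$, $\eta=\log\sigma$, $V=\log W$ and

$$M(t,\lambda)=\int w^\lambda\,dF_t(w).$$

For a measure $p$ on $\mathbb R$, we write $p(\lambda)=\int e^{\lambda s}p(ds)$.

### 2.2 Eliminating the scale

Take two regions of the covariate space lying in one thin slab $\{\theta_0^Tx\approx t\}$. Let $g^+$ and $g^-$ be the laws of $\eta(X)$ in these regions. The transforms of $T$ in the two regions are $m^\pm\approx g^\pm M(t,\cdot)$, so

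$$g^-m^+\approx g^+m^-.$$

Thus the two response distributions can be matched by adding light-tailed noise to each. We accept a direction when such a matching is possible.

A thin slab contains few observations. We therefore first match within thin slabs, and then correct the remaining discrepancy on wider and wider slabs, using fresh observations each time.

### 2.3 Estimation procedure for $\theta_0$

The tuning parameters are an integer $K$ and a frequency cutoff $\Omega$. Put $\ell=\log n$, $\Lambda=\exp(\ell^{7/8})$, $h=1/\lceil n^{1/2^K}\rceil$ and, for $1\le j\le K$,

$$h_j=h^{2^{K-j}},\qquad s_j=(nhh_j)^{-1/2},\qquad L_j=2^{j-1}\ell^{2/3}.$$

Let $\mathcal D_j$ be the partition of $[0,h)$ into intervals of length $h_j$, called blocks of level $j$. These partitions are nested, and $\mathcal D_K$ has one element. The elements $I$ of $\mathcal D_1$ are called cells, and $\tau_I$ is the left endpoint of $I$. We write $\mathrm{av}_D$ for the arithmetic mean over the cells contained in a block $D$.

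Let $\Theta_n$ be a $1/n$-net of the unit sphere. A *probe* of $\theta\in\Theta_n$ is a pair $(\nu,z)$, with $\nu$ in a $1/n$-net of the unit sphere of $\theta^\perp$ and $z$ in a $1/n$-net of the unit ball. All nets have size polynomial in $n$. A probe defines the regions

$$I^\pm=\{x:\ \theta^T(x-z)\in I,\ \ h\le\pm\nu^T(x-z)\le2h\},\qquad I\in\mathcal D_1.$$

Split the sample into $K$ folds of size $\lfloor n/K\rfloor$. A probe is *active* if every fold has at least $nhh_1/\ell$ observations in every region $I^\pm$. For an active probe, let $\hat m^\pm_{I,j}(\lambda)$ be the mean of $e^{\lambda T_i}$ over the observations of fold $j$ with $X_i\in I^\pm$. Then run the following stages, for $j=1,\dots,K$.

**Step 0.** Set $U^\pm_{I,0}=1$.

**Step j.1.** For each $D\in\mathcal D_j$, compute $\hat\mu_D^\pm=\mathrm{av}_D(U^\pm_{I,j-1}\hat m^\pm_{I,j})$.

**Step j.2.** For each $D\in\mathcal D_j$, look for probability measures $p_D^\pm$ on $n^{-1}\mathbb Z\cap[-L_j,L_j]$ such that

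$$|p_D^+\hat\mu_D^+-p_D^-\hat\mu_D^-|\le\Lambda^js_j\tag{2.2}$$

and, if $j\ge2$,

$$|p_D^+-p_D^-|\le\Lambda^js_{j-1},\tag{2.3}$$

at all $\lambda=\mathrm i\omega$ with $\omega\in n^{-1}\mathbb Z\cap[-\Omega,\Omega]$. If some block has no solution, the probe *fails*. Otherwise, take the solution whose weights have the smallest Euclidean norm, and set $U^\pm_{I,j}=p_D^\pm U^\pm_{I,j-1}$ for $I\subset D$.

A point of $\Theta_n$ is *accepted* if none of its active probes fails. The confidence region $\mathcal C_n$ consists of the unit vectors within $\Delta$-distance $1/n$ of an accepted point. The estimator $\hat\theta$ is the first accepted point in a fixed ordering, and is arbitrary if there is none.

## 3 Asymptotic properties

Fix $A\ge2$ and $b>0$. For a constant $c_0$ specified below, the tuning parameters satisfy

$$1\le\Omega\le c_0\log\ell,\qquad 16\le2^K\le c_0\,\Omega\log\ell.\tag{3.1}$$

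### 3.1 Coverage of $\mathcal C_n$

**Assumption on the scale.**

**Assumption 1** *For all $s>0$, $\mathbb P(|\log\sigma(X)|>s)\le Ae^{-s^2/A}$.*

For large $A$, this covers any measurable scale bounded away from zero and infinity.

**Assumption on the family $(F_t)$.**

**Assumption 2** *For all $t,t'\in[-1,1]$,*

$$\int(|\log w|+w^{1/A})\,dF_t(w)\le A,\qquad\int_{\mathbb R}|F_t(e^v)-F_{t'}(e^v)|\,dv\le A|t-t'|.$$

Coverage needs neither a Pareto-type tail nor a density for $X$.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold, and that (3.1) holds with $c_0\le1/(4\pi A)$. Then, for $n\ge n_0(d,A)$,*

$$\mathbb P(\theta_0\in\mathcal C_n)\ge1-1/n.$$

The proof is in Section 6.2.

### 3.2 Rate of convergence of $\hat\theta$

**Assumptions on the design and on the tail.** These are needed on one ball only, whose location is unknown.

**Assumption 3** *On a ball with center $x_0$ and radius $1/A$, the law of $X$ is at least $1/A$ times Lebesgue measure. Put $t_0=\theta_0^Tx_0$ and $\mathcal T=[t_0-1/A,t_0+1/A]$. For $t\in\mathcal T$, the law $F_t$ has tail index $1/\alpha(t)$, where $\alpha(t)\in[1/A,A]$ and*

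$$A^{-1}|t-t'|\le|\alpha(t)-\alpha(t')|\le A|t-t'|,\qquad t,t'\in\mathcal T.$$

**Assumption 4** *For $t,t'\in\mathcal T$ and $w\ge1$,*

$$1-F_t(w)=w^{-\alpha(t)}\{a(t)+R_t(w)\},$$

*where $a(t)\in[1/A,A]$, $|R_t(w)|\le Aw^{-b}$, and*

$$|a(t)-a(t')|+w^b|R_t(w)-R_{t'}(w)|\le A|t-t'|.$$

For $\theta_0^Tx\in\mathcal T$, the conditional tail index of $Z$ is $\gamma(x)=1/\alpha(\theta_0^Tx)$, and $b/\alpha$ plays the role of $|\rho|$. For $A$ large enough, Assumption 4 holds for the GPD with $b=1$, and for the Fréchet law with any $b<\inf\alpha$. Let $\mathcal P(A,b)$ be the class of models (2.1) satisfying Assumptions 1 to 4.

**Theorem 3.2** *There are $c_0>0$ and $n_0$, depending only on $(d,A,b)$, with the following property. If (3.1) holds and $n\ge n_0$, then under every model in $\mathcal P(A,b)$, with probability at least $1-1/n$,*

$$\theta_0\in\mathcal C_n\qquad\text{and}\qquad\Delta(\hat\theta,\theta_0)\le\sup_{\theta\in\mathcal C_n}\Delta(\theta,\theta_0)\le n^{-1/2+5/2^K}.$$

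The proof is in Section 6.3.

**Remark 3.2.1** Put $\alpha_0=\alpha(t_0)$ and

$$\mathcal R=\{\lambda:\ 0\le\operatorname{Re}\lambda\le\alpha_0+b/2,\ |\operatorname{Im}\lambda|\le1/(2A)\}.$$

Assumption 4 is used only to obtain, for $t$ in a fixed neighborhood of $t_0$, a representation

$$M(t,\lambda)=H(t,\lambda)\{\alpha(t)-\lambda\}^{-\kappa},\qquad\lambda\in\mathcal R,\ \operatorname{Re}\lambda<\alpha(t),\tag{3.2}$$

with $\kappa=1$. Here $H(t,\cdot)$ is continuous on $\mathcal R$ and holomorphic inside, $H$ is bounded and Lipschitz in $t$ uniformly in $\lambda$, and $|H(t_0,\alpha_0)|$ is bounded below.

The proof is written for any $\kappa>0$. So Theorem 3.2 also holds with (3.2) in place of Assumption 4, with constants depending on $\kappa$ and on the bounds for $H$. This includes the log-gamma laws, for which $H=\alpha(t)^\kappa$. For $\kappa\ne1$ they have $\rho=0$, and the Pareto approximation improves only logarithmically with the threshold.

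### 3.3 Optimality, and the cost of a threshold

The lower bounds below already hold with $X$ uniform on the unit ball and $|\log\sigma|\le1$.

**Theorem 3.3** *Let $d\ge2$, $b>0$ and $A\ge A_0(b)$. There are constants $0<c<C<\infty$ such that, for all large $n$,*

$$\frac1{\sqrt n}\exp\left\{\frac{c\log n}{(\log\log n)^2}\right\}\le\inf_{\tilde\theta}\sup_{\mathcal P(A,b)}E\,\Delta(\tilde\theta,\theta_0)\le\frac1{\sqrt n}\exp\left\{\frac{C\log n}{(\log\log n)^2}\right\}.$$

In particular, no rate of the form $n^{-1/2}(\log n)^C$ is attainable uniformly over the class.

**Theorem 3.4** *Let $b,\alpha_*>0$, $u>1$ and $A\ge A_0(b,\alpha_*)$. There is $c>0$ such that the following hold for all large $n$.*

*i) Every estimator $\tilde\theta$ that is a function of $(X_i,\max(Z_i,u))_{i\le n}$ satisfies*

$$\sup_{\mathcal P(A,b)}\mathbb P\left(\Delta(\tilde\theta,\theta_0)\ge c\,n^{-b/(2b+\alpha_*)}\right)\ge\tfrac13.$$

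*The supremum may be restricted to models with $\mathbb P(Z\le u\mid X)\le2(\alpha_*+2)\log u$.*

*ii) Even with the whole sample, and with $\theta_0$ and $\sigma$ known, every estimator $\tilde\gamma$ of $\gamma(0)$ satisfies*

$$\sup_{\mathcal P(A,b),\ x_0=0}\mathbb P\left(|\tilde\gamma-\gamma(0)|\ge c\,n^{-b/(2b+\alpha_*)}\right)\ge\tfrac13.$$

*In both parts, the models used have $\alpha_*\le\alpha\le\alpha_*+3$.*

Part i) covers every POT estimator whose threshold function is at least $u$ and is either deterministic or computed from the censored sample. Taking $u$ close to one makes the censored fraction as small as we wish.

The variable $\max(Z,u)$ has the same conditional tail as $Z$. Hence part i) also applies to the whole sample when the structure (2.1) is imposed only above $u$. The fast rate thus needs structure in the body of the distribution. It also needs a tail condition, as the next result shows.

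**Proposition 3.5** *Suppose that $X$ is uniform on the unit ball, $|\log\sigma|\le1$, and $\log W$ given $X$ is known to be $\mathcal N(0,2+\theta_0^TX)$. Then, for large $n$, the minimax risk for $\theta_0$ in the distance $\Delta$ is at least $c/\log n$.*

These three statements are proved in Sections 6.4 to 6.6.

## 4 Practical implementation

The upper bound of Theorem 3.3 is attained with $\Omega=c_0\log\ell$ and the largest $K$ allowed by (3.1). A choice that needs no knowledge of $(A,b)$ is

$$\Omega=(\log\ell)^{1/2},\qquad K=\lfloor\log_2\log\ell\rfloor.$$

It satisfies (3.1) for large $n$ and gives the radius $r_n=n^{-1/2+10/\log\log n}$. On the event of Theorem 3.2, the coordinates of $\hat\theta$ exceeding $2r_n$ in modulus are exactly the nonzero coordinates of $\theta_0$, provided that the latter exceed $4r_n$ in modulus.

Each Step j.2 is a finite convex feasibility problem. However, there are $n^{O(d)}$ probes, and the tolerances are chosen for the proofs. The procedure establishes an asymptotic rate, and we make no claim about its performance at usual sample sizes.

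## 5 Conclusion

Under (2.1) and Assumptions 1 to 4, the direction that drives a heavy tail is polynomially easier to estimate than the tail index. This remains true with an unknown distribution and a merely measurable scale. The tail guarantees that the direction is identified, and the gain in rate requires the observations that a threshold would discard. A computationally practical procedure and the case of several indices remain open.

## 6 Appendix

Throughout, $n$ is large. In Sections 6.1 to 6.3 we assume (3.1) with $c_0\le1/(4\pi A)$, and the constants $c,C$ do not depend on $c_0$, $K$ or $\Omega$.

### 6.1 Preliminary lemmas

By Assumption 1, clipping $\eta$ to $[-L_1,L_1]$ changes the sample with probability at most $nA\exp(-\ell^{4/3}/A)=o(1/n)$. We therefore assume $|\eta|\le L_1$. We extend $F_t$ by constancy outside $[-1,1]$.

Put $L=2^K\ell^{2/3}$. Since $16\le2^K\le(\log\ell)^2$, we have

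$$L\le\ell^{3/4},\qquad\Lambda^{K+1}\le1/h,\qquad\tfrac12n^{-1/2}\le h_1\le n^{-1/2},\qquad h\ge\tfrac12n^{-1/16}.\tag{6.1}$$

The sequence $s_j$ decreases to $s_K=1/(h\sqrt n)$. As $h_j=h_{j+1}^2$,

$$s_jh_{j+1}=(nh)^{-1/2}\le s_K.\tag{6.2}$$

Assumption 2 gives

$$|M(t,\mathrm i\omega)-M(t',\mathrm i\omega)|\le A|\omega||t-t'|,\qquad|M(t,\mathrm i\omega)-1|\le A|\omega|.\tag{6.3}$$

We use two classical inequalities for a polynomial $P$ of degree at most $k$.

- **Remez** (Borwein and Erdélyi, 1995, Section 5.1). If $|P|\le1$ on $[-1,1]$ outside a set of measure $s\le1$, then $|P|\le e^{5k\sqrt s}$ on $[-1,1]$. For complex coefficients, apply this to the real parts of unimodular multiples of $P$.
- **Bernstein–Walsh** (Ransford, 1995, Section 5.5). If $|P|\le1$ on $[-1,1]$, then $|P(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^k\le e^{k|\zeta|}$ for all $\zeta\in\mathbb C$.

**Lemma 6.1** *Fix $t$ and let $\mathcal S_t=\{\omega\in[-\Omega,\Omega]:|M(t,\mathrm i\omega)|\ge2e^{-\sqrt\ell}\}$. Let $\Psi$ be entire, with $|\Psi(\lambda)|\le2e^{L|\lambda|}$. Suppose that $|\Psi(\mathrm i\omega)|\le r$ on $\mathcal S_t$, where $r\ge1/n$. Then*

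$$\sup_{|\omega|\le\Omega}|\Psi(\mathrm i\omega)|\le\Lambda^{1/4}r,\qquad\sup_{|\lambda|\le A+b+1}|\Psi(\lambda)|\le r\exp\left(\frac{C\ell}{\Omega\log\ell}\right).$$

**Proof.** The function $M(t,\cdot)$ is holomorphic in the strip $0<\operatorname{Re}\lambda<1/A$, and is continuous and bounded by $A$ on its closure. Jensen's inequality gives $M(t,1/(2A))\ge e^{-1/2}$. Subharmonicity of $\log|M|$ and the Poisson formula for the strip yield

$$\int_{\mathbb R}\log\frac1{|M(t,\mathrm i\omega)|}\,\frac{A\,d\omega}{2\cosh(\pi A\omega)}\le\frac{1+\log A}2.$$

The integrand is nonnegative, and $\cosh(\pi A\Omega)\le\ell^{1/4}$. So $[-\Omega,\Omega]\setminus\mathcal S_t$ has measure at most $C\ell^{-1/4}$.

By Cauchy's estimate, the Taylor coefficient of order $m$ of $\Psi$ is at most $2(eL/m)^m$ in modulus. Let $P$ be the Taylor polynomial of degree $k=\lceil10\ell/\log\ell\rceil$. For $m>k$ and $|\lambda|\le\log\ell$, we have $eL|\lambda|/m\le\ell^{-1/5}$. On this disc,

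$$|\Psi-P|\le4\ell^{-k/5}\le4n^{-2}\le r.$$

The Remez inequality gives

$$\sup_{|\omega|\le\Omega}|P(\mathrm i\omega)|\le2r\exp(Ck\ell^{-1/8})\le\Lambda^{1/5}r,$$

which proves the first bound. The Bernstein–Walsh inequality gives $|P(\lambda)|\le\Lambda^{1/5}re^{k|\lambda|/\Omega}$. This proves the second bound, because $\log\Lambda\le\ell/(\Omega\log\ell)$. ∎

**Lemma 6.2** *Let $y_I$ and $G_I$ be complex numbers indexed by the cells, and let $j\le K$. Suppose that $|G_I-G_{I'}|\le G|\tau_I-\tau_{I'}|$, and that $|\mathrm{av}_{D'}y_I|\le Ys_q$ for all $q<j$ and $D'\in\mathcal D_q$. Write $G_D$ for the value of $G_I$ at the leftmost cell of a block $D$. Then, for $D\in\mathcal D_j$,*

$$|\mathrm{av}_D\{(G_I-G_D)y_I\}|\le KGYs_K.$$

**Proof.** Let $D_q(I)$ be the block of level $q$ containing $I$. Then

$$G_I-G_D=\sum_{q<j}\left(G_{D_q(I)}-G_{D_{q+1}(I)}\right).$$

The term of index $q$ is constant on blocks of level $q$, and has modulus at most $Gh_{q+1}$. It contributes at most $GYs_qh_{q+1}$. We conclude by (6.2). ∎

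We next control the sampling error. For an active probe, put

$$m_I^\pm(\lambda)=E[e^{\lambda T}\mid X\in I^\pm],\qquad\mu_D^\pm=\mathrm{av}_D(U_{I,j-1}^\pm m_I^\pm)\quad(D\in\mathcal D_j).$$

Condition on the folds preceding $j$, and on the region to which each observation belongs. For $\lambda=\mathrm i\omega$, the statistic $\hat\mu_D^\pm$ is then a sum of independent terms with total mean $\mu_D^\pm$. The block $D$ has $h_j/h_1$ cells, and each region has at least $nhh_1/\ell$ observations. So the squared bounds on the moduli of the terms add up to at most $\ell s_j^2$.

By Hoeffding's inequality,

$$|\hat\mu_D^\pm-\mu_D^\pm|\le\ell^2s_j\tag{6.4}$$

except with probability $4e^{-\ell^3/4}$. Let $\mathcal E$ be the event that (6.4) holds for all active probes, all stages reached, all blocks and all grid frequencies. A union bound gives $\mathbb P(\mathcal E^c)=o(1/n)$.

For a probe $(\nu,z)$ of $\theta$, write $\theta_0=(\theta_0^T\theta)\theta+\varepsilon\nu_0$, where $\varepsilon=\Delta(\theta,\theta_0)$ and $\nu_0$ is a unit vector orthogonal to $\theta$. Define

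$$t_I=\theta_0^Tz+(\theta_0^T\theta)\tau_I,\qquad M_I=M(t_I,\cdot),\qquad\mathcal S=\mathcal S_{\theta_0^Tz}.$$

For $x\in I^\pm$,

$$|\theta_0^Tx-t_I-\varepsilon\nu_0^T(x-z)|\le h_1.\tag{6.5}$$

**Lemma 6.3** *On $\mathcal E$, suppose that an active probe passes stages $1,\dots,j$. Put $y_{I,j}=U_{I,j}^+m_I^+-U_{I,j}^-m_I^-$. Then, for $q\le j$, $D\in\mathcal D_q$ and $\lambda\in\mathrm i\mathcal S$,*

$$|\mathrm{av}_D(y_{I,j}/M_I)|\le\Lambda^{j+1/4}s_q.$$

**Proof.** At grid frequencies, (2.2) and (6.4) give $|\mathrm{av}_Dy_{I,q}|\le2\Lambda^qs_q$. At a later stage $r$, all cells of $D$ receive the same pair $p^\pm$, and

$$y_{I,r}=p^+y_{I,r-1}+(p^+-p^-)U_{I,r-1}^-m_I^-.$$

By (2.3), this stage increases the bound by at most $\Lambda^rs_{r-1}\le\Lambda^rs_q$. Moreover, $\omega\mapsto y_{I,j}(\mathrm i\omega)$ is $2(L+A)$-Lipschitz. Hence

$$|\mathrm{av}_Dy_{I,j}(\mathrm i\omega)|\le4\Lambda^js_q\qquad\text{for all }|\omega|\le\Omega,\ q\le j,\ D\in\mathcal D_q.$$

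For $\omega\in\mathcal S$, (6.3) gives $|M_I|\ge2e^{-\sqrt\ell}-A\Omega h\ge e^{-\sqrt\ell}$. Thus $G_I=1/M_I$ is bounded by $e^{\sqrt\ell}$, and has Lipschitz constant at most $A\Omega e^{2\sqrt\ell}$ in $\tau_I$. Lemma 6.2 bounds the required average by $CK\Omega e^{2\sqrt\ell}\Lambda^js_q\le\Lambda^{j+1/4}s_q$. ∎

### 6.2 Proof of Theorem 3.1

Take $\theta\in\Theta_n$ with $\varepsilon\le1/n$, and any of its active probes. We show that, on $\mathcal E$, if the probe has passed $j$ stages with $0\le j<K$, then it passes stage $j+1$.

Let $g_I^\pm$ be the law of $\eta(X)$ given $X\in I^\pm$. By (6.3) and (6.5),

$$m_I^\pm=g_I^\pm M_I+O(\Omega h_1)\qquad\text{on }\mathrm i[-\Omega,\Omega].\tag{6.6}$$

Put $\phi_I^\pm=U_{I,j}^\pm g_I^\pm$ and $\psi_I=\phi_I^+-\phi_I^-$. Each $\phi_I^\pm$ is the transform of a probability measure on $[-L_{j+1},L_{j+1}]$, since $L_1+(L_1+\dots+L_j)=L_{j+1}$.

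Let $q\le j$ and $D'\in\mathcal D_q$. Lemma 6.3 and (6.6) give $|\mathrm{av}_{D'}\psi_I|\le2\Lambda^{j+1/4}s_q$ on $\mathrm i\mathcal S$. This average is an entire function, so Lemma 6.1 gives

$$|\mathrm{av}_{D'}\psi_I|\le2\Lambda^{j+1/2}s_q\qquad\text{on }\mathrm i[-\Omega,\Omega].\tag{6.7}$$

For $D\in\mathcal D_{j+1}$, consider the candidates

$$p^+=\mathrm{av}_D\phi_I^-,\qquad p^-=\mathrm{av}_D\phi_I^+.$$

If $j\ge1$, then (6.7) gives $|p^+-p^-|\le2\Lambda^{j+1/2}s_j$. Let $M_D$ be the value of $M_I$ at the leftmost cell of $D$. By (6.6),

$$p^+\mu_D^+-p^-\mu_D^-=p^+\,\mathrm{av}_D\{\psi_I(M_I-M_D)\}-(\mathrm{av}_D\psi_I)\,\mathrm{av}_D\{\phi_I^-(M_I-M_D)\}+O(\Omega h_1).$$

Indeed, the two terms containing $M_D$ cancel each other.

If $j=0$, then $D$ is a single cell and the first two terms vanish. If $j\ge1$, the first term is $O(K\Omega\Lambda^{j+1/2}s_K)$, by Lemma 6.2, (6.3) and (6.7). The second is $O(\Lambda^{j+1/2}s_j\,\Omega h_{j+1})$, which is $O(\Omega\Lambda^{j+1/2}s_K)$ by (6.2). In both cases the whole expression is $o(\Lambda^{j+1}s_{j+1})$.

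Replacing $\mu_D^\pm$ by $\hat\mu_D^\pm$ costs at most $2\ell^2s_{j+1}$. Rounding the supports of $p^\pm$ toward zero, to the lattice $n^{-1}\mathbb Z$, changes each transform by at most $\Omega/n$. The rounded measures therefore satisfy (2.2) and (2.3) at stage $j+1$. By induction $\theta$ is accepted, and $\theta_0\in\mathcal C_n$. ∎

### 6.3 Proof of Theorem 3.2

**The representation (3.2).** For $0\le\operatorname{Re}\lambda<\alpha(t)$, Assumption 4 gives

$$M(t,\lambda)=\int\min(w,1)^\lambda dF_t(w)+\frac{\lambda a(t)}{\alpha(t)-\lambda}+\lambda\int_0^\infty e^{(\lambda-\alpha(t))v}R_t(e^v)\,dv.$$

The first term is bounded on $\mathcal R$, and is Lipschitz in $t$ by Assumption 2. Restrict $t$ so that $|\alpha(t)-\alpha_0|\le b/4$. For $\lambda\in\mathcal R$, the last integrand is then at most $Ae^{-bv/4}$ in modulus, and its Lipschitz constant in $t$ is at most $C(1+v)e^{-bv/4}$. Multiplying by $\alpha(t)-\lambda$ gives (3.2), with $\kappa=1$ and $H(t_0,\alpha_0)=\alpha_0a(t_0)\ge A^{-2}$.

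**Choice of a probe.** If $|z-x_0|\le1/n$, Assumption 3 gives $\mathbb P(X\in I^\pm)\ge chh_1$. Since $K=o(\ell)$ and $nhh_1\ge n^{1/3}$, Chernoff's bound shows that all such probes are active, except with probability $o(1/n)$. We work on this event and on $\mathcal E$.

It suffices to show that every $\theta\in\Theta_n$ with $\varepsilon\ge h^{-4}n^{-1/2}$ is rejected, because $h^{-4}n^{-1/2}+1/n\le n^{-1/2+5/2^K}$. For such a $\theta$, choose a probe with $|\nu-\nu_0|\le1/n$ and $|z-x_0|\le1/n$. Suppose that it passes all stages.

Put $\delta=\varepsilon h$, so that $h^{-3}n^{-1/2}\le\delta\le h$. Write $t=\theta_0^TX$. By (6.5), when $X\in I^\pm$,

$$\delta/2\le\pm(t-t_I)\le3\delta,\qquad|t-t_0|+|t_I-t_0|\le Ch.\tag{6.8}$$

For a function $f$ of $(t,t_I,\lambda)$, define

$$\langle f\rangle(\lambda)=\mathrm{av}_{[0,h)}\left\{U_{I,K}^+(\lambda)E[e^{\lambda\eta(X)}f\mid X\in I^+]-U_{I,K}^-(\lambda)E[e^{\lambda\eta(X)}f\mid X\in I^-]\right\}.$$

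The expectations are over $X$ only, with the sample held fixed. Lemma 6.3 and (6.1) give

$$\left|\left\langle\frac{M(t,\lambda)}{M(t_I,\lambda)}\right\rangle\right|\le\Lambda^{K+1}s_K\le h^{-2}n^{-1/2}\le\delta h,\qquad\lambda\in\mathrm i\mathcal S.\tag{6.9}$$

**The entire part.** The function $\Psi=\langle1\rangle$ is entire, and $|\Psi(\lambda)|\le2e^{L|\lambda|}$. By (6.3), (6.8) and (6.9), we have $|\Psi|\le\delta h+C\Omega e^{\sqrt\ell}\delta\le\Lambda\delta$ on $\mathrm i\mathcal S$. Lemma 6.1 yields

$$\sup_{\mathcal R}|\Psi|\le\delta\Gamma,\qquad\Gamma=\exp\left(\frac{C\ell}{\Omega\log\ell}\right).\tag{6.10}$$

**The singular part.** Let $J$ be the left side of $\mathcal R$. By (6.3), $|M|\ge1/2$ on $J$. Hence $J\subset\mathrm i\mathcal S$, and $|H|$ is bounded below on $J$. By (3.2) and (6.8), uniformly on $J$,

$$\frac{M(t,\lambda)}{M(t_I,\lambda)}=1+\frac{H(t,\lambda)-H(t_I,\lambda)}{H(t_0,\lambda)}-\kappa\,\frac{\alpha(t)-\alpha(t_I)}{\alpha_0-\lambda}+O(\delta h).\tag{6.11}$$

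Clearing denominators, define

$$\Phi(\lambda)=(\alpha_0-\lambda)\Big\{H(t_0,\lambda)\Psi(\lambda)+\langle H(t,\lambda)-H(t_I,\lambda)\rangle\Big\}-\kappa H(t_0,\lambda)\langle\alpha(t)-\alpha(t_I)\rangle.$$

This function is continuous on $\mathcal R$ and holomorphic inside. It satisfies three bounds.

- On $J$, (6.9) and (6.11) give $|\Phi|\le C\delta h$.
- On $\mathcal R$, (6.8) and (6.10) give $|\Phi|\le C\delta(\Gamma+e^{CL})\le C\delta\Gamma$.
- At $\lambda=\alpha_0$, only the last term remains. The function $\alpha$ is continuous and injective, hence monotone. By (6.8), the contributions of all regions $I^+$ and $I^-$ to $\langle\alpha(t)-\alpha(t_I)\rangle$ have the same sign. Since $U^\pm_{I,K}(\alpha_0)e^{\alpha_0\eta}\ge e^{-AL}$, we get $|\Phi(\alpha_0)|\ge c\delta e^{-AL}$.

Let $\varpi$ be the harmonic measure of $J$ in $\mathcal R$ seen from $\alpha_0$. It is bounded below in terms of $(A,b)$, since $\alpha_0\in[1/A,A]$. The two-constants theorem (Ransford, 1995, Section 4.3) states that

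$$|\Phi(\alpha_0)|\le\Big(\sup_J|\Phi|\Big)^\varpi\Big(\sup_{\mathcal R}|\Phi|\Big)^{1-\varpi}.$$

Hence $c\,e^{-AL}\le C\Gamma h^\varpi$. Taking logarithms and using $L\le\ell^{3/4}$,

$$\frac\ell{2^K}\le\log\frac1h\le\frac{C\ell}{\Omega\log\ell}.$$

This contradicts (3.1) when $c_0<1/C$, so $\theta$ is rejected. Section 6.2 shows that $\theta_0\in\mathcal C_n$ on the same event. In particular an accepted point exists, and $\hat\theta\in\mathcal C_n$. ∎

### 6.4 Proof of Theorem 3.3

For the upper bound, apply Theorem 3.2 with $\Omega=c_0\log\ell$ and the largest admissible $K$. Then $2^K\ge c_0^2(\log\ell)^2/2$, and the exceptional event contributes at most $1/n$ to the risk.

In all lower bounds, $X$ is uniform on the unit ball and $x_0=0$. Call a model *randomized* if it is generated as in (2.1), except that, given $X=x$, the log-scale is drawn independently of $W$ from a probability kernel $G_x$ on $[-B,B]$, where $B\le1$.

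**Lemma 6.4** *Consider two randomized models with directions $\theta,\theta'$ and the same family $(F_t)$. Suppose that the two laws of some statistic of the sample are within total variation distance $1/4$. Then every estimator based on that statistic satisfies*

$$\mathbb P\{\Delta(\tilde\theta,\theta_0)\ge\Delta(\theta,\theta')/2\}\ge1/3$$

*under some model (2.1) with this family and $|\log\sigma|\le B$.*

**Proof.** By the two-point argument (Tsybakov, 2009, Chapter 2), the probability is at least $3/8$ under one of the randomized models. Partition the space into small cubes, and attach an independent uniform variable to each cube. Let $\eta(x)$ be the quantile of $G_x$ at the variable attached to the cube of $x$. Every realization of $\eta$ is measurable and defines a model (2.1).

Given that the $X_i$ lie in distinct cubes, the mixture of these models coincides with the randomized model. The complementary event has arbitrarily small probability when the cubes are small enough. Some realization therefore gives probability at least $1/3$. ∎

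We write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le\int(p-p')^2/p$. The total variation distance between $n$-fold products is at most $\sqrt n\,d_H$. We also use that $\Delta(\theta,\theta')\ge|\theta-\theta'|/2$ when $|\theta-\theta'|\le1$.

**A very smooth density.** Put $b'=b+5$ and

$$g(v)=\int_{\mathbb R}e^{\mathrm i\omega v}\exp\{-\cosh(\omega/b')\}\,d\omega.$$

This function is real and nonzero. Moving the contour to $\operatorname{Im}\omega=\pm b'$ and using $\cos1>1/2$ gives

$$|g^{(k)}(v)|\le C^{k+1}e^{-b'|v|}\int_0^\infty(1+y)^k\exp(-e^y/4)\,dy.$$

Let $y_k=\log(8k+8)$. We have $1+y\le y_ke^{y/y_k}$. We also have $ky/y_k\le k+e^y/8$: this is clear for $y\le y_k$, and follows from the monotonicity of $e^y/y$ for $y>y_k$. So the integral is at most $C(ey_k)^k$. By Leibniz's formula, the density $f_0=g^2/\int g^2$ satisfies

$$|f_0^{(k)}(v)|\le B_ke^{-b'|v|},\qquad B_k=C^{k+1}\{\log(k+2)\}^k.$$

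**The family.** Let $V_0\sim f_0$, and let $E_1,E_2$ be standard exponential, all independent. Put $V_1=V_0-E_2$ and $\alpha(t)=3+t$. Let $F_t$ be the law of $\exp\{V_1+E_1/\alpha(t)\}$. The expansion of Assumption 4 holds with

$$a(t)=Ee^{\alpha(t)V_1},\qquad R_t(e^v)=-E\big(e^{\alpha(t)V_1}-e^{\alpha(t)v}\big)_+.$$

For $v\ge0$, the remainder and its derivative in $t$ are bounded by $e^{-bv}E[(1+V_1)e^{(4+b)V_1}\mathbf 1_{V_1>0}]$, and this expectation is finite. Assumption 2 follows by coupling through the same $(V_1,E_1)$. So all the assumptions hold for $A\ge A_0(b)$.

The density of $V_1+E_1/\alpha$ is $f_\alpha=f_0*q_\alpha$, where $q_\alpha(v)=\frac\alpha{1+\alpha}\min(e^v,e^{-\alpha v})$. For $\alpha\in[2,4]$, the function $\log q_\alpha$ is $4$-Lipschitz. Hence

$$f_\alpha\ge cq_\alpha,\qquad|f_\alpha^{(k)}|\le CB_kq_\alpha.\tag{6.12}$$

Write $\|f\|^2=\int f^2/q_\alpha$. For $s\ge0$ we have $\|f(\cdot-s)\|\le e^{\alpha s/2}\|f\|$.

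**Imitating a change of tail index.** For small constants $c_1,c_2$, put

$$k=\left\lfloor\frac\ell{12\log\ell}\right\rfloor,\qquad S=\frac{c_1k}{\log k},\qquad\varepsilon=c_2n^{-1/2}e^{S/2}.$$

Take unit vectors with $|\theta-\theta'|=\varepsilon$. For fixed $x$, let $\alpha=\alpha(\theta^Tx)$, $\alpha'=\alpha(\theta'^Tx)$ and $r=1-\alpha'/\alpha$. Then $|r|\le\varepsilon$ and $\alpha'-\alpha/2\ge1/2$. Comparing Laplace transforms gives the identity

$$f_{\alpha'}=f_\alpha+r\int_0^\infty\alpha'e^{-\alpha's}\{f_\alpha(\cdot-s)-f_\alpha\}\,ds.$$

Define the differential operator

$$Q=\sum_{j=1}^{k-1}\left(\int_0^S\alpha'e^{-\alpha's}\frac{s^j}{j!}\,ds\right)(-\partial)^j,$$

whose coefficients lie in $[0,1]$, and put $\tilde f=f_\alpha+rQf_\alpha$. Split the integral in the identity at $S$, and use Taylor's formula on $[0,S]$. This gives

$$\|f_{\alpha'}-\tilde f\|\le C\varepsilon\left(e^{-S/2}+B_kS^k/k!\right)\le C\varepsilon e^{-S/2},$$

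because $B_kS^k/k!\le C(Cc_1)^k\le Ce^{-k}$ for small $c_1$.

We have $k\max_{j\le k}B_j=n^{o(1)}$ and $\varepsilon=n^{-1/2+o(1)}$. By (6.12), $\tilde f\ge cq_\alpha/2$. Also $\int\tilde f=1$. So $\tilde f$ is a density, and

$$d_H^2(\tilde f,f_{\alpha'})\le C\varepsilon^2e^{-S}=Cc_2^2/n.\tag{6.13}$$

**Transferring the operator to the scale.** Let $\varphi$ be the $\mathcal N(0,\ell^{-2})$ density. The Hermite polynomials satisfy $|\mathrm{He}_j(y)|=|E(y+\mathrm iN)^j|\le(|y|+\sqrt j)^j$, with $N$ standard normal. Therefore

$$|Q\varphi(s)|\le k\{\ell^2(1+|s|)\}^k\varphi(s).$$

On $[-1,1]$ the right side is at most $n^{1/4}\varphi(s)$. So $\varphi+rQ\varphi$ is positive on $[-1,1]$. It integrates to one over $\mathbb R$, and its $L^1$ norm outside $[-1,1]$ is $O(n^{-3})$. Let $G_x$ be its normalized restriction to $[-1,1]$, and let $G'$ be the normalized restriction of $\varphi$.

Consider the randomized models $(\theta,G_x)$ and $(\theta',G')$. Up to $O(n^{-3})$ in $L^1$, their conditional densities of $T$ are

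$$(\varphi+rQ\varphi)*f_\alpha=\varphi*\tilde f\qquad\text{and}\qquad\varphi*f_{\alpha'}.$$

Convolution does not increase $d_H$. By (6.13), the two samples are within total variation distance $Cc_2+O(n^{-2})$, which is at most $1/4$ for small $c_2$. Lemma 6.4 shows that the minimax risk is at least $\varepsilon/12$. Since $S\ge c\ell/(\log\ell)^2$, the theorem follows. ∎

### 6.5 Proof of Theorem 3.4

Put $\alpha(t)=\alpha_*+1+t$, $\varepsilon=c_3n^{-b/(2b+\alpha_*)}$ and $v_1=b^{-1}\log(1/\varepsilon)$, where $c_3$ is a small constant.

**Part i).** Let $V\ge0$ have hazard rate $\alpha-\varepsilon(v_1-v)_+$. Denote its density by $f_\alpha$. Its survival function is

$$S_\alpha(v)=e^{-\alpha v}\,e^{\varepsilon v_1^2/2}\,e^{-\varepsilon(v_1-v)_+^2/2}.$$

We have $\varepsilon v_1^2\to0$ and $\varepsilon(v_1-v)_+^2\le C\varepsilon e^{b(v_1-v)}=Ce^{-bv}$. Hence the laws $F_t$ of $e^V$, with $\alpha=\alpha(t)$, satisfy Assumptions 2 to 4 for $A\ge A_0(b,\alpha_*)$.

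Let $B=\min(1,\log u)$. Take $|\theta-\theta'|=\beta_0\varepsilon$, where $\beta_0\le B/2$ is a small constant. For fixed $x$, write $\alpha=\alpha(\theta^Tx)$ and $\alpha'=\alpha(\theta'^Tx)=\alpha+\varepsilon\beta$, so that $|\beta|\le\beta_0$.

Below $v_1$ the hazard rate is linear, so a shift compensates exactly for the change of $\alpha$. Put $\chi=\beta(\alpha'-\varepsilon v_1-\varepsilon\beta/2)$, which is $O(\beta_0)$. Direct substitution gives $S_{\alpha'}(y-\beta)=e^\chi S_\alpha(y)$, and hence

$$f_{\alpha'}(y-\beta)=e^\chi f_\alpha(y),\qquad B/2\le y\le v_1-1.\tag{6.14}$$

For larger $y$, the two hazard rates differ by at most $\varepsilon|\beta|$. Thus

$$f_{\alpha'}(y-\beta)=e^\chi f_\alpha(y)\exp\{O(\varepsilon(2+y-v_1))\},\qquad y>v_1-1.\tag{6.15}$$

It remains to absorb the factor $e^\chi$. Fix an integer $m>(2b+\alpha_*)/b$, and let $\zeta_j=jB/(2m)$ for $0\le j\le m$. Let $G$ be uniform on these points, and define

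$$\Xi=\frac{e^\chi-1}{(1-e^{-\alpha\zeta_1})^m}\sum_{j=0}^m(-1)^j\binom mje^{-\alpha\zeta_j}\delta_{\zeta_j},\qquad G_x^*=e^{-\chi}(G+\Xi),$$

where $\delta_\zeta$ is the unit mass at $\zeta$. The signed measure $\Xi$ has mass $e^\chi-1$, so $G_x^*$ is a probability measure when $\beta_0$ is small.

The first randomized model has direction $\theta$ and log-scale $\zeta\sim G$. The second has direction $\theta'$ and log-scale $\zeta+\beta$, with $\zeta\sim G_x^*$. Both log-scales lie in $[-B,B]$. Let $p$ and $p'$ be the conditional densities of $T$. For $v\ge\log u$, we have $p(v)\asymp e^{-\alpha v}$.

Write $f_\alpha(y)=e^{\varepsilon v_1^2/2}e^{-\alpha y}\psi(y)$, with

$$\psi(y)=\{\alpha-\varepsilon(v_1-y)_+\}e^{-\varepsilon(v_1-y)_+^2/2}.$$

Then $\int f_\alpha(v-\zeta)\,\Xi(d\zeta)$ is a bounded multiple of $e^{-\alpha v}$ times a finite difference of order $m$ of $\psi$. For $y<v_1$ we have $\psi^{(m)}(y)=O(\varepsilon^{m/2})$. For $y\ge v_1-2$ we have $\psi(y)=\alpha+O(\varepsilon)$. With (6.14) and (6.15), this gives

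$$|p'(v)-p(v)|\le Ce^{-\alpha v}\times\begin{cases}\varepsilon^{m/2},&\log u\le v\le v_1-1,\\ \varepsilon(2+v-v_1)e^{C\varepsilon(v-v_1)},&v>v_1-1.\end{cases}$$

Consequently,

$$\int_{\log u}^\infty\frac{(p'-p)^2}p\le C\left(\varepsilon^m+\varepsilon^2e^{-\alpha_*v_1}\right)\le\frac{o(1)+Cc_3^{2+\alpha_*/b}}n.$$

Under the first model, the censoring atom has mass bounded below. By the Cauchy–Schwarz inequality, the squared difference between the two atoms is at most the last integral. So the censored samples are within total variation distance $1/4$ for small $c_3$, and Lemma 6.4 applies.

Finally, $|\eta|\le\log u$ gives $\mathbb P(Z\le u\mid X)\le\mathbb P(V\le2\log u\mid X)\le2(\alpha_*+2)\log u$.

**Part ii).** This is the argument of Hall and Welsh (1984); we only check that it stays within the class. Take $\sigma=1$, and compare the hazard rates $\alpha(t)$ and $\alpha(t)+\varepsilon\mathbf 1_{v>v_1}$ for $V\ge0$. The second survival function is

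$$e^{-(\alpha(t)+\varepsilon)v}\,e^{\varepsilon v_1}\,e^{-\varepsilon(v_1-v)_+},$$

so both models belong to $\mathcal P(A,b)$, as in part i). They agree below $v_1$, and their squared Hellinger distance is at most $C\varepsilon^2e^{-\alpha_*v_1}$. Their values of $\gamma(0)$ differ by at least $c\varepsilon$. The two-point argument concludes the proof. ∎

### 6.6 Proof of Proposition 3.5

Take $|\theta-\theta'|=\varepsilon=1/(12\ell)$. Under $\theta$, draw the log-scale from $\mathcal N(0,\varepsilon+\theta'^Tx-\theta^Tx)$. Under $\theta'$, draw it from $\mathcal N(0,\varepsilon)$. In both cases, $T$ given $X=x$ is $\mathcal N(0,2+\theta'^Tx+\varepsilon)$.

Both log-scale variances are at most $2\varepsilon$. So clipping the log-scale to $[-1,1]$ alters an observation with probability at most $2e^{-1/(4\varepsilon)}=2n^{-3}$. Lemma 6.4 gives the result. ∎
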